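# $k$-Server with Machine-Learned Advice and One Bit of Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory an online $k$-server algorithm needs in order to use untrusted predictions safely. Lindermayr, Megow and Simon gave an algorithm for the line that stores no history. For consistency $1+\varepsilon$ its robustness is exponential in $k$, whereas the known algorithms with polynomial robustness simulate other algorithms or maintain work functions. They left open how powerful memory is, whether randomization helps, and what can be done in general metric spaces.

We show that the exponential gap is caused by a single bit. Our main result is a lazy randomized algorithm that stores one bit between requests, pays at most $1+\varepsilon$ times the cost of following the predictions, and is $\mathrm{poly}(k)/\varepsilon$-robust on every metric space. On the line it is $O(k^2/\varepsilon)$-robust. In contrast, every $(1+\varepsilon)$-consistent memoryless algorithm on the line has robustness at least $(1+1/\varepsilon)^{k-1}$. This lower bound allows randomization and needs no locality assumption. On a bounded interval and against adaptive online adversaries, one bit is as good as unlimited memory up to a constant factor.

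## 1 Introduction

In the $k$-server problem [13], an algorithm controls $k\ge2$ servers in a metric space $(M,d)$. Requests are points of $M$ and arrive one at a time. Each must be reached by a server before the next one is revealed, and the goal is to minimize the total distance traveled.

We consider the learning-augmented version of Lindermayr, Megow and Simon [11]. Every request comes with a *prediction* $p\in\{1,\dots,k\}$ naming the server that should serve it. The algorithm FtP always moves its server $p$ to the request. The *prediction error* is $\eta=\mathrm{FtP}-\mathrm{Opt}$, where $\mathrm{Opt}$ is the optimal offline cost. An algorithm is *$\alpha$-consistent* if its expected cost is at most $\alpha\cdot\mathrm{Opt}+c$ whenever $\eta=0$. It is *$\beta$-robust* if its expected cost is always at most $\beta\cdot\mathrm{Opt}+c$. The constant $c$ may depend on the initial configuration but not on the requests.

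For the line, the authors of [11] designed LambdaDC, a variant of Double Coverage [6] in which the prediction determines the speeds of the servers. It keeps no record of the past. When tuned to consistency $1+\varepsilon$, its robustness is at most $k(1+2/\varepsilon)^{k-1}$. They also proved an exponential lower bound for deterministic algorithms that are *memory-constrained* and satisfy a locality condition. With unrestricted memory, on the other hand, consistency $9$ and robustness $9k$ are possible [2].

Their paper ends by asking for a precise account of the power of memory, for extensions to other metric spaces, and for the role of randomization. We address these three questions together.

**Further related work.** Consistency and robustness were introduced in [12, 16]. The general way to obtain both is to switch between simulated algorithms [2, 3, 9]. In this manner, Christianson, Shen and Wierman [5] obtain cost at most $(1+\varepsilon)\mathrm{FtP}$ and robustness $O(k/\varepsilon)$ for the $k$-server problem. Chen, Liang, Wang and Xin [4] recently showed that consistency $1$ and robustness $2k-1$ can be achieved with the work function. These algorithms store additional configurations and real numbers, or the request history. To our knowledge, no algorithm with finitely many memory states was known to combine consistency $1+\varepsilon$ with polynomial robustness, even on the line.

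Without predictions, the deterministic competitive ratio is $k$ [7, 13], and a randomized ratio of $O(\log^2k)$ has been announced [15]. Raghavan and Snir [17] studied randomization as a substitute for memory and proposed the memoryless algorithm Harmonic. It picks a server with probability inversely proportional to its distance from the request. Coppersmith et al. [8] gave $k$-competitive memoryless algorithms for resistive metrics, which include the line and trees. Huang [10] recently proved that Harmonic is $2k^4$-competitive on every metric space.

**Our contribution.** We first fix the model. A configuration is a tuple $X=(x_1,\dots,x_k)$, and all algorithms start in the same configuration $X_0$. In general metric spaces, the indices are fixed labels. On the line we follow [11]: every algorithm, including FtP, renumbers its servers from left to right after each move.

An algorithm is *lazy* if it does nothing on a covered request and otherwise moves one server directly to the request. This standard restriction prevents it from encoding information in small displacements. An algorithm *with $m$ bits of memory* is a lazy algorithm with a state in $\{0,1\}^m$. The distribution of its move and of its next state may depend only on the current configuration, state, request and prediction. In particular, it has no clock and no stored random seed. For $m=0$ it is *memoryless*.

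Our upper bounds hold against an *adaptive online adversary*. Such an adversary issues a bounded number of requests and predictions, knowing the algorithm's earlier moves and states. It serves each request with its own servers before the algorithm does. We write $\mathrm{Alg}$, $\mathrm{FtP}$ and $\mathrm{Adv}$ for the expected costs. A fixed instance is the special case $\mathrm{Adv}=\mathrm{Opt}$.

Let $\rho\geq1$. A *$\rho$-baseline* is a memoryless algorithm that ignores predictions and labels and has the following guarantee. When it and an adaptive online adversary start in any common configuration $X$, its expected cost is at most $\rho\,(\mathrm{Adv}+k^2\operatorname{diam}X)$. We use two known results.

* The line and all tree metrics have a $k$-baseline [8]. The additive term there is the sum of the pairwise distances in $X$.
* Harmonic is a $2k^4$-baseline on every metric space [10, Theorem 1.1 and Lemma 2.3]. We read off the additive term in Appendix A.

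Our main result is the following.

**Theorem 1.** *For every $\varepsilon>0$ and every metric space, there is a randomized algorithm with one bit of memory such that*
$$\mathrm{Alg}\le(1+\varepsilon)\,\mathrm{FtP}\qquad\text{and}\qquad \mathrm{Alg}\le\beta\,(\mathrm{Adv}+\operatorname{diam}X_0),$$
*where*

*(i) $\beta=212\,k^2(1+1/\varepsilon)$ on the line;*

*(ii) $\beta=192\,\rho^2k^3(1+1/\varepsilon)$ on any space with a $\rho$-baseline, and hence $\beta=768\,k^{11}(1+1/\varepsilon)$ on every metric space.*

Thus the competitive ratio is at most $\min\{(1+\varepsilon)(1+\eta/\mathrm{Opt}),\,\beta\}$. The space may be unbounded, and there is no additive term if all servers start at one point. Part (i) uses no external results.

Without the bit, robustness must be exponential.

**Theorem 2.** *Let $\mathcal A$ be a $(1+\varepsilon)$-consistent and $\beta$-robust algorithm on the line, or on an interval.*

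*(i) If $\mathcal A$ is memoryless and possibly randomized, then $\beta\ge(1+1/\varepsilon)^{k-1}$.*

*(ii) If $\mathcal A$ is deterministic and memory-constrained in the sense of [11], and $\varepsilon<1/4$, then $\beta\ge(2\varepsilon)^{-(k-1)}$.*

Both parts use only fixed instances. By (i), no memoryless algorithm improves the base in the robustness of LambdaDC by more than a factor of two. Part (ii) shows that, for small $\varepsilon$, the exponential lower bound of [11] does not depend on the locality condition. Memory-constrained algorithms may hide unlimited information in their server positions, provided that the adversary can erase it.

Finally, we show that on a bounded interval further memory is of little use against adaptive adversaries.

**Theorem 3.** *(i) On a space of diameter $\Delta$ with a $\rho$-baseline, one bit suffices for $\mathrm{Alg}\le(1+\varepsilon)\mathrm{FtP}$ and $\mathrm{Alg}\le4\rho(1+1/\varepsilon)(\mathrm{Adv}+4k^2\Delta)$.*

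*(ii) Suppose that an algorithm on an interval, with arbitrary memory, satisfies $\mathrm{Alg}\le(1+\varepsilon)\mathrm{FtP}+c$ and $\mathrm{Alg}\le\beta\,\mathrm{Adv}+c$ against all adaptive online adversaries. Then $\beta\ge(k-1)(1+1/\varepsilon)$.*

In the setting of (ii), the best robustness is therefore at least $(1+1/\varepsilon)^{k-1}$ with zero bits, and it is $\Theta(k(1+1/\varepsilon))$ with any positive amount of memory.

## 2 The Algorithm and an Outline of the Analysis

An algorithm with memory can keep an account. It deposits a small fraction of what it pays for following the predictions, and it spends the balance on ignoring them. We round this balance at random to either zero or a large value, so that one bit describes it. Replacing a counter by coin flips is a classical idea [14, 17, 18].

The difficulty is that the large value must match the length scale of the instance, and we cannot store that scale. We therefore tie it to the diameter of the current configuration. Every change of the diameter then changes the value of the bit. Growth can be handled by an unbiased coin flip, but shrinkage destroys part of the balance. Our main task is to design moves under which the adversary cannot cause this loss without paying for it.

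**The algorithm OneBit.** The algorithm has a parameter $K\ge1$ and uses a memoryless rule for *cautious moves*. Both are specified later. Let $\delta=\varepsilon/(2+\varepsilon)$. The bit $b$ is initially $0$, and covered requests are ignored. For an uncovered request $r$ with prediction $p$ in configuration $X$, let
$$D=\operatorname{diam}X,\qquad D^+=\operatorname{diam}(X\cup\{r\}),\qquad f=d(x_p,r).$$
Execute the following steps in order.

1. If $b=1$, keep it with probability $D/D^+$, and otherwise set $b=0$.
2. If $b=0$, set $b=1$ with probability $\delta f/(\delta f+KD^+)$.
3. If $b=0$, move $x_p$ to $r$. This is a *trusting move*. If $b=1$, serve $r$ by a cautious move, say of length $\ell$, and then set $b=0$ with probability $\ell/(KD^+)$.

An *episode* begins when Step 2 sets the bit, and it ends when the bit is next cleared or the input ends. Its *size* is the value of $D^+$ at its beginning. The *shrinkage* of a cautious move that leads to configuration $X'$ is $s=D^+-\operatorname{diam}X'\ge0$. We use the following expectations:

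| Symbol | Expected value of |
|---|---|
| $F$ | the total length of the trusting moves |
| $C$ | the total length of the cautious moves |
| $S$ | the total shrinkage of the cautious moves |
| $B$ | the sum of the sizes of all episodes |
| $D_{\rm end}$ | the diameter of the final configuration |

We may assume that the adversary is deterministic, so all of them are finite.

**Credit analysis.** The *scale* $L$ equals $D^+$ from the end of Step 1 until a server moves. At all other times it is the diameter of the current configuration. We call $KbL$ the *credit*.

**Lemma 4.** *We have $KB=\delta F$ and $C\le KB\le C+KS+KD_{\rm end}$.*

*Proof.* The probability $q$ in Step 2 satisfies $q\,KD^+=\delta(1-q)f$. Summing over all requests that reach Step 2 with $b=0$ gives $KB=\delta F$.

The credit starts at zero. Step 1 preserves it in expectation, and Step 2 adds $KB$ in total. A cautious move of length $\ell$ and shrinkage $s$, together with the subsequent coin flip, lowers it in expectation by
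$$KD^+-K(D^+-s)\Big(1-\frac{\ell}{KD^+}\Big)=\ell+s\Big(K-\frac{\ell}{D^+}\Big).$$
Since $\ell\le D^+$, this lies between $\ell$ and $\ell+Ks$. The expected final credit lies between $0$ and $KD_{\rm end}$, and both inequalities follow. ∎

Consistency does not depend on how the cautious moves are chosen.

**Lemma 5.** *OneBit satisfies $\mathrm{Alg}\le(1+\varepsilon)\mathrm{FtP}$.*

*Proof.* Let $y_1,\dots,y_k$ be the servers of FtP, and let $\Lambda=\sum_i d(x_i,y_i)$. In a trusting move both $x_p$ and $y_p$ go to $r$, so
$$f+\Delta\Lambda=d(x_p,r)-d(x_p,y_p)\le d(y_p,r).$$
On any other request, $\Lambda$ grows by at most the sum of the costs of the two algorithms. On the line, sorting both configurations afterwards cannot increase $\Lambda$. Hence $F\le\mathrm{FtP}+C$. Lemma 4 gives $C\le\delta F$, so
$$\mathrm{Alg}=F+C\le\frac{1+\delta}{1-\delta}\,\mathrm{FtP}=(1+\varepsilon)\,\mathrm{FtP}.\qquad∎$$

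Robustness reduces to one inequality about the cautious moves.

**Lemma 6.** *Suppose that*
$$C+KS\le\tfrac12KB+\Gamma\cdot\mathrm{Adv}.\tag{1}$$
*Then*
$$\mathrm{Alg}\le4(1+1/\varepsilon)(\Gamma\,\mathrm{Adv}+KD_{\rm end})\le4(1+1/\varepsilon)(\Gamma+K)(\mathrm{Adv}+\operatorname{diam}X_0).$$

*Proof.* Lemma 4 and (1) give $KB\le2\Gamma\,\mathrm{Adv}+2KD_{\rm end}$. Lemma 4 also gives $\mathrm{Alg}\le(1/\delta+1)KB=2(1+1/\varepsilon)KB$. This proves the first inequality. Each of our servers stands on a point that some server of the adversary has visited. Thus $D_{\rm end}\le\operatorname{diam}X_0+\mathrm{Adv}$, which proves the second. ∎

**Bounded spaces.** If the additive term may depend on the diameter $\Delta$ of the space, we can keep the scale fixed.

*Proof of Theorem 3(i).* Replace every diameter in the definitions above by $\Delta$. Then $S=0$ and $D_{\rm end}=\Delta$. The proofs of Lemmas 4 and 5 and of the first inequality of Lemma 6 are unchanged. Let the baseline make the cautious moves, and set $K=4\rho k^2$.

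In each episode, compare the baseline with an adversary that starts in our configuration, moves to the true adversary's configuration at cost at most $k\Delta$, and then copies it. Summing over the episodes gives $C\le\rho(\mathrm{Adv}+(k+k^2)B)$. Hence (1) holds with $\Gamma=\rho$. ∎

**Organization of the paper.** We prove (1) for the line in Section 3 and for general metric spaces in Section 4. Section 5 contains the lower bounds.

## 3 Full Analysis for the Line

We call $x_1$ and $x_k$ the *outer* servers and the others *inner*. The cautious move is the lazy randomized form of Double Coverage [6, 8], with unequal speeds as in [11]. Here the speeds do not depend on the prediction. Their purpose is to keep the outer servers from moving inwards. Let
$$K=6k^2,\qquad\mu=\frac1{6k+1},\qquad\text{so that}\quad(K+k)\mu=k.$$
Outer servers have speed $v_j=\mu$, and inner servers have speed $v_j=1$.

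**Cautious move.** If $r\notin[x_1,x_k]$, move the outer server on the side of $r$. If $x_i<r<x_{i+1}$, move server $j\in\{i,i+1\}$ with probability $\tau v_j/|x_j-r|$, where $\tau$ makes the two probabilities sum to one.

With Lemmas 5 and 6, the next lemma implies Theorem 1(i).

**Lemma 7.** *Inequality (1) holds with $\Gamma=47k^2$.*

*Proof.* Let $o_1\le\dots\le o_k$ be the adversary's servers. The classical potential consists of a matching term and a spread term [6]. Its matching term can be arbitrarily large compared with the credit, so we truncate distances at the current scale. Let $d_L(x,y)=\min\{|x-y|,L\}$, which satisfies the triangle inequality.

Let $T$ be the minimum $d_L$-cost of a perfect matching between $x_2,\dots,x_{k-1}$ and $o_2,\dots,o_{k-1}$. Further, let
$$\Theta=\sum_{2\le i<j\le k-1}(x_j-x_i),\qquad N=\sum_{j=1}^k\min\{\operatorname{dist}(o_j,[x_1,x_k]),\,L\},$$
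$$\Psi=\sum_{i=1}^k\operatorname{dist}(x_i,[o_1,o_k])+\frac{\max\{o_1-x_1,0\}+\max\{x_k-o_k,0\}}{\mu}.$$
Our potential is
$$\Phi=b\,(2kT+\Theta+N)+6k\Psi.$$
It is non-negative and initially zero. Every request lies in $[o_1,o_k]$ when we serve it, so none of our moves increases $\Psi$. We now consider all events that change $\Phi$.

*The adversary moves.* A move of cost $z$ changes the sorted vector $(o_j)$ by at most $z$ in the $\ell_1$-norm. Each of $T$ and $N$ grows by at most $z$, and $\Psi$ grows by at most $(k+1/\mu)z=(7k+1)z$. Thus $\Delta\Phi\le(42k^2+8k+1)z\le47k^2z$.

*Step 1.* Raising $L$ from $D$ to $D^+$ multiplies $2kT+\Theta+N$ by at most $D^+/D$, and the bit survives with probability $D/D^+$. If $D=0$, it does not survive. Thus $\mathbb E[\Delta\Phi]\le0$.

*Step 2.* We have $T\le kL$, $\Theta\le k^2L/2$ and $N\le kL$. Starting an episode therefore raises $\Phi$ by at most $3k^2D^+=KD^+/2$.

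*A trusting move.* Here $b=0$, so $\Delta\Phi\le0$.

*A cautious move.* We claim that
$$\mathbb E[\ell+Ks+\Delta\Phi]\le0.\tag{2}$$
We may keep $L=D^+$ and $b=1$ fixed, because lowering either of them afterwards cannot increase $\Phi$.

Suppose first that $r\notin[x_1,x_k]$. Then $s=0$, and $T$ and $\Theta$ do not change. No term of $N$ grows, and the term of the adversary's server at $r$ drops by $\ell$. This gives (2).

Now let $x_i<r<x_{i+1}$. The move preserves the order of the servers, and neighbor $j\in\{i,i+1\}$ travels an expected distance of $\tau v_j$. Leaving $\Psi$ aside, the two neighbors contribute to (2) as follows.

* If an outer neighbor moves, then $s=\ell$ and $\Delta N\le k\ell$, while $T$ and $\Theta$ do not change. Its contribution is at most $(1+K+k)\mu\tau\le(k+1)\tau$.
* If an inner neighbor $x_j$ moves, then $s=\Delta N=0$ and $\Delta T\le\ell$. Moreover, $\Theta$ changes by $2j-k-1$ per unit of movement to the right, and $|2j-k-1|\le k-3$. Its contribution is at most $(1+2k+k-3)\tau\le3k\tau$.

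We distinguish two cases.

(a) Let $r\in\{o_1,o_k\}$, say $r=o_k$. Then $x_{i+1}$ lies to the right of $o_k$, and its move lowers $\Psi$ by at least $\tau$ in expectation, whether it is inner or outer. The decrease $6k\tau$ pays for both neighbors.

(b) Let $r=o_j$ with $2\le j\le k-1$. We first show that some optimal matching pairs $o_j$ with an inner neighbor of $r$. Suppose that $o_j$ is paired with $x_a$, say with $a\le i$. Then $x_i$ is inner. Since $r-x_a\le L$, we have $d_L(x_a,r)=d_L(x_a,x_i)+d_L(x_i,r)$. By the triangle inequality, exchanging the partners of $x_a$ and $x_i$ does not increase the cost.

When the neighbor paired with $o_j$ moves, $T$ drops by at least $\ell$. If both neighbors are inner, it follows that $\mathbb E[\Delta T]\le0$. In that case $\mathbb E[\ell]=2\tau$ and $\mathbb E[\Delta\Theta]=-2\tau$, which gives (2). If one neighbor is outer, the left-hand side of (2) is at most
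$$(k+1)\tau+(1-2k+k-3)\tau=-\tau.$$

This proves (2). Summing over all events and using $\Phi\ge0$ yields (1). ∎

## 4 General Metric Spaces: Upper Bound

A general metric space has no outer servers, and we know nothing about the baseline beyond its guarantee. We therefore protect the diameter indirectly. If the baseline vacates a point that is needed for the diameter, we usually request that point again in a simulation. Only the net effect of the simulation is carried out.

Let $\mathcal R$ be a $\rho$-baseline and let $K=8\rho k^2$. For an uncovered request $r$, put $x_0=r$ and let $P$ be the multiset $\{x_0,\dots,x_k\}$. An index $h\ge1$ is *critical* if $\operatorname{diam}(P-x_h)<D^+$.

**Cautious move.** Start with $h=0$ and repeat the following.

* Simulate $\mathcal R$ in configuration $P-x_h$ on the request $x_h$. Replace $h$ by the index of the point that $\mathcal R$ vacates.
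* If $h=0$, continue. If $h$ is critical, stop with probability $1/K$ and otherwise continue. In all other cases, stop.

After stopping, move server $h$ to $r$.

Every simulated request is uncovered, since $r\notin X$ and a critical point occurs only once in $P$. At least every second round offers a chance to stop, so the expected number of rounds is finite. Nothing from the simulation is kept for the next request.

Let $V$ be the expected total length of all simulated moves.

**Lemma 8.** $C+KS\le2V$.

*Proof.* The simulated moves form a walk from $x_0$ to the final point $x_h$. By the triangle inequality, $C\le V$.

The shrinkage is zero unless the final index is critical. For all $g\ne h$, the triangle inequality gives
$$D^+\le\operatorname{diam}(P-x_h)+d(x_g,x_h).$$
So the shrinkage is at most the length of the last simulated move. A simulated move that vacates a critical point is the last one with conditional probability $1/K$. Hence $S\le V/K$. ∎

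To bound $V$, we construct an adversary for the simulated requests. For every real request, fix one server of the true adversary that stands on it, and call it the *owner* of the request. Each of our servers inherits the owner of the last request to which it moved. Initially, server $i$ is owned by the adversary's server $i$. Several of our servers may have the same owner, as in the non-injective assignments of [10].

Let $e_i$ be the current distance from $x_i$ to its owner. For the current request we have $e_0=0$. The next lemma bounds the price of the repeated requests.

**Lemma 9.** *The expected sum of $e_h$ over all simulated requests $x_h$ is at most $kK\cdot\mathrm{Adv}$.*

*Proof.* Let $Z$ be the expected sum of $e_h$ over all simulated moves that vacate a critical point $x_h$. Every simulated request with $h\neq0$ directly follows such a move, so it suffices to bound $Z$.

After each such move, with probability $1/K$ we really move server $h$, which resets $e_h$ to zero. The sum $\sum_{i\ge1}e_i$ starts at zero and is never increased by our moves. It grows by at most $k$ per unit of the adversary's cost. Hence $Z/K\le k\cdot\mathrm{Adv}$. ∎

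The credit is proportional to the diameter of the configuration, but the configuration may expand and drift during an episode. We show next that it can do so for free only once per server of the adversary.

Fix an episode of size $D^*$. Let $U$ consist of our positions at its beginning and of the requests served by its cautious moves. Let $A$ be the adversary's cost between the first and the last of these moves.

**Lemma 10.** *Conditioned on the history up to the beginning of the episode, $\mathbb E[\operatorname{diam}U]\le kD^*+\mathbb E[A]$.*

*Proof.* Let $D_j$ be the value of $D^+$ at the first cautious move of the episode whose request has owner $j$. Put $D_j=0$ if there is no such move.

Add the requests to $U$ in their order of arrival. After the first one the diameter is $D^*$, which is the value $D_j$ of its owner. Each later request increases the diameter by at most its distance from the points already present. If it is the first request with owner $j$, this distance is at most $D_j$, because our current configuration is among these points. Otherwise it is at most the distance that the owner has traveled since its previous request in $U$. Therefore
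$$\operatorname{diam}U\le\sum_{j=1}^kD_j+A.$$

Consider the process that equals $L$ while this episode runs and $0$ afterwards. It starts at $D^*$. Step 1 preserves its expectation, and no other event increases it. It is thus a non-negative supermartingale. Stopping it just before the first cautious move with owner $j$ gives $\mathbb E[D_j]\le D^*$. ∎

*Proof of Theorem 1(ii).* After a cautious move, the real and the simulated configuration agree as multisets. Hence all simulated moves of one episode form a single run of $\mathcal R$, starting from our configuration $X$ at the beginning of the episode.

We compare this run with an auxiliary adversary that also starts in $X$. It serves a simulated request $x_h$ with its server $j$, where $j$ is the owner of $x_h$. It can generate and serve each request before $\mathcal R$ does, by simulating the true adversary and all coins of OneBit other than those of $\mathcal R$. So it is an adaptive online adversary. Its number of requests is unbounded, but the guarantee of $\mathcal R$ extends to this case by truncation and monotone convergence.

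The first use of each auxiliary server costs at most $\operatorname{diam}U$. Now consider two consecutive uses of server $j$, on requests that are at distances $e$ and $e'$ from their owner when they are issued. The second use costs at most $e+e'$ plus the distance traveled by the owner in between. So the auxiliary adversary pays at most
$$k\operatorname{diam}U+A+2\sum e_h,$$
where the sum ranges over the simulated requests of the episode.

We apply the guarantee of $\mathcal R$ to each episode, using $\operatorname{diam}X\le D^*$. The values $A$ belong to disjoint time intervals. Summing over the episodes and using Lemmas 9 and 10 gives
$$V\le\rho\big(2k^2B+(k+1+2kK)\,\mathrm{Adv}\big).$$
By Lemma 8 and the choice of $K$,
$$C+KS\le\tfrac12KB+5\rho kK\cdot\mathrm{Adv}.$$
This is (1) with $\Gamma+K\le6\rho kK=48\rho^2k^3$. Lemmas 5 and 6 complete the proof. ∎

## 5 The Consistency-Robustness Tradeoff without Memory

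We now prove Theorem 2(i). The proofs of Theorems 2(ii) and 3(ii) are in Appendix B.

As in [11], we use $k+1$ points and predictions that draw the servers to the left. We space the points geometrically, as in the tightness example for LambdaDC [11] and in Ali's lower bound for metric matching [1]. We then apply consistency separately at each of the $k$ scales, which replaces the locality condition.

Fix $\gamma>2$, and let $q_0=0$ and $q_i=\gamma^{i-1}$ for $1\le i\le k$. For an interval, scale these points down. Let $Q_h$ be the configuration that occupies all points except $q_h$, which we call the *hole*. We start in $Q_0$. A lazy algorithm is always in some $Q_h$, and its cost is the distance traveled by the hole.

A *sweep* of $Q_h$ requests each point of $Q_h$ once, with its rank in $Q_h$ as the prediction. The order is increasing for $h\ge1$ and decreasing for $h=0$. The block $W_h$ consists of $n$ sweeps of $Q_h$, where $n>2q_k$.

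**Observation 11.** *For $1\le i\le k$ and $m\ge1$, the instance $(W_iW_0)^m$ has $\mathrm{FtP}=\mathrm{Opt}=2mq_i$.*

*Proof.* In the first sweep of each block, FtP shifts its $i$ leftmost servers by one point, at cost $q_i$. It makes no other moves.

Consider a lazy optimal solution. If it never visits $Q_h$ during a block $W_h$, it pays at least $1$ per sweep. Instead, it could go to $Q_h$ at the start of the block and to its former final configuration at the end, for at most $2q_k<n$. Hence it visits $Q_i$ and $Q_0$ alternately, and pays at least $2mq_i$. ∎

*Proof of Theorem 2(i).* From any hole, $\mathcal A$ finishes $W_h$ in $Q_h$ with probability $1-O(1/n)$. Indeed, it never leaves $Q_h$ during this block, and it pays at least $n$ if it never gets there. By robustness, its expected cost on the block is bounded independently of $n$.

Consequently, if an instance $J$ on our points ends with $W_0$, and $\mathcal A(J)$ denotes the expected cost from $Q_0$, then memorylessness gives
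$$\mathcal A(J^m)\ge m\,(1-O(1/n))\,\mathcal A(J).\tag{3}$$

Consider the Markov chain of holes that arises when a hole $q_h$ with $h<k$ is always requested with prediction $h+1$. This is what happens during $W_k$, so the chain reaches $q_k$ almost surely from every state.

We think of the hole as traveling continuously along the line. An *$i$-excursion* starts at $q_0$ and follows the chain until the hole returns to $q_0$ or first touches $q_i$, possibly in the middle of a move. In the second case we complete it by going straight back from $q_i$ to $q_0$. Let $u_i>0$ be the probability of the second case, and let $z_i$ be the expected length of an $i$-excursion. All $z_i$ are finite, and $z_1=2$. We prove three inequalities.

*Consistency.* On $W_iW_0$, the hole follows the chain until it touches $q_i$, and it makes at least one step per sweep until then. Afterwards it returns to $q_0$ with probability $1-O(1/n)$. In the limit, $\mathcal A$ thus pays at least the length of a sequence of independent $i$-excursions, up to and including the first one that touches $q_i$. By Wald's identity,
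$$\liminf_{n\to\infty}\mathcal A(W_iW_0)\ge z_i/u_i.$$
We combine this with (3) and Observation 11, letting first $m$ and then $n$ tend to infinity. This gives
$$z_i\le2(1+\varepsilon)\,u_iq_i.\tag{4}$$

*Growth.* Let $i\geq2$, and generate an $(i-1)$-excursion and an $i$-excursion from the same trajectory. They agree until the hole touches $q_{i-1}$. From there, the first has remaining length $q_{i-1}$. The second has at least that much, and at least $2(q_i-q_{i-1})$ more if it touches $q_i$. With (4),
$$z_i\ge z_{i-1}+2u_iq_i\Big(1-\frac1\gamma\Big)\ge z_{i-1}+\frac{1-1/\gamma}{1+\varepsilon}\,z_i.$$
Rearranging and iterating gives
$$z_k\ge2\Big(\frac{1+\varepsilon}{\varepsilon+1/\gamma}\Big)^{k-1}.\tag{5}$$

*Robustness.* We write $(r,p)$ for request $r$ with prediction $p$. Let $J$ consist of $(q_0,1)$, then $n$ repetitions of $(q_1,2),\dots,(q_{k-1},k)$, and finally $W_0$. Moving one server from $q_1$ to $q_0$ and back serves $J$, so $\mathrm{Opt}(J^m)\le2m$.

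The hole of $\mathcal A$ follows the chain until it returns to $q_0$ or reaches $q_k$. In the second case $W_0$ brings it back with probability $1-O(1/n)$. Hence $\liminf_{n\to\infty}\mathcal A(J)\ge z_k$, and (3) gives $2\beta\ge z_k$. Now apply (5) and let $\gamma\to\infty$. ∎

## 6 Conclusion

One bit of memory reduces the robustness of $(1+\varepsilon)$-consistent $k$-server algorithms from at least $(1+1/\varepsilon)^{k-1}$ to $\mathrm{poly}(k)/\varepsilon$, and the upper bound holds on every metric space.

Several quantitative questions remain. On the unbounded line, a factor of $k$ separates Theorem 1(i) from Theorem 3(ii). We have not optimized the exponent for general metric spaces, and any better baseline improves it directly. Finally, Theorem 3(ii) concerns adaptive adversaries. It would be interesting to know how much memory is needed for robustness $o(k)$ against oblivious ones.

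## A The Additive Term of Harmonic

Huang [10] bounds the expected cost of Harmonic by $2k^4\,\mathrm{Adv}$ plus the initial value of the potential defined in his Section 4. If both sides start in $X$, the identity assignment bounds this value by $\frac{k^2}{2}\sum_ic_i$. Here $c_i$ is the minimum of $\sum_{a<j}d(x_a,x_j)\varphi_{aj}^2$ over all flows $\varphi$ that spread one unit from $x_i$ evenly over the $k$ positions.

Sending $1/k$ directly to each position gives $c_i\le\operatorname{diam}(X)/k$. The additive term is therefore at most $\frac{k^2}{2}\operatorname{diam}X$. Coinciding positions are handled by the perturbation in footnote 2 of [10], with its size tending to zero.

## B Proofs for Section 5

A deterministic algorithm is *memory-constrained* [11] if it has the following two properties. First, its moves depend only on the current configuration, request and prediction, although it may move several servers at once. Second, from any configuration and for any $k$ distinct points, some finite sequence of requests to these points places one server on each of them. Such a sequence is called a *force*. As in the lower bounds of [11], the requests of a force carry the correct predictions, namely their ranks among the $k$ points.

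*Proof of Theorem 2(ii).* Use the points of Section 5 with $\gamma=1/(2\varepsilon)>2$. Let $\overline W_h$ be $W_h$ followed by a force to $Q_h$. Observation 11 remains valid for these blocks, since the forces cost FtP nothing.

Starting in $Q_0$, issue $(q_0,1),\dots,(q_{k-1},k)$. We claim that $x_i\le q_{i-1}$ after the $i$th request. This is clear for $i=1$. Suppose that the claim first fails for some $i\ge2$. Then $x_{i-1}\le q_{i-2}$ before the $i$th request. After it we have $x_{i-1}\ge q_{i-1}$, because a server of rank below $i$ covers $q_{i-1}$.

The first $i$ requests are a prefix of $\overline W_i\overline W_0$. On this instance, every server $j\le i$ travels from $q_j$ to $q_{j-1}$ and back, and server $i-1$ does so twice. The cost is at least
$$2q_i+2(q_{i-1}-q_{i-2})>2q_i+q_{i-1}=2(1+\varepsilon)q_i.$$
The algorithm ends in $Q_0$ and so behaves identically in every repetition. This contradicts consistency and proves the claim.

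By the claim, the $k$ requests followed by a force to $Q_0$ cost at least $2q_k$. An offline solution serves them for $2$ and also ends in $Q_0$. Repeating this instance gives $\beta\ge q_k=(2\varepsilon)^{-(k-1)}$. ∎

*Proof of Theorem 3(ii).* We use the classical averaging argument of [9, 13]. Since memory is unrestricted, we may assume that the algorithm is lazy [13]. After scaling, take the points $0,1,\dots,k$, with the hole initially at $0$. Request the algorithm's hole $n$ times, with prediction $\max\{j,1\}$ for point $j$. Let $a_j$ be the expected distance that the hole travels inside $[j-1,j]$. Then $\mathrm{Alg}=\sum_ja_j\ge n$.

Let $O_j$ be the online solution that keeps its own hole in $\{j-1,j\}$ and moves it only when it is requested. Between two consecutive moves of $O_j$, the algorithm's hole crosses $[j-1,j]$. Including its initial relocation, $O_j$ therefore pays at most $a_j+k$ in expectation.

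FtP coincides with $O_1$, and each of $O_2,\dots,O_k$ can serve as the adversary. Hence $\mathrm{Alg}\le(1+\varepsilon)a_1+O(1)$, and $\mathrm{Alg}\le\beta a_j+O(1)$ for $j\ge2$. Letting $n\to\infty$ gives
$$\frac1{1+\varepsilon}+\frac{k-1}{\beta}\le1,$$
that is, $\beta\ge(k-1)(1+1/\varepsilon)$. ∎
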